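# ON THE NECESSITY OF CONVEXITY FOR THE EXISTENCE OF OPTIMAL CONTROLS FOR SEMILINEAR ELLIPTIC EQUATIONS WITH ARBITRARY OBSERVATION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar semilinear elliptic control system with a nonlinear Neumann boundary condition in dimension $n\ge2$. The system is monotone in the state, and its largest and smallest right-hand sides are smooth and distinct. The domain, the equation and the running cost are fixed, and a continuous functional of the state on an arbitrarily small open set is added to the cost. We prove that an optimal control exists for every such functional if and only if Cesari's convexity condition holds at every reachable point. The same is true for an open piece of the boundary, for every smooth flux if $n\le3$ and for a residual set of fluxes in any dimension. Thus Neustadt's existence theorem has no counterpart for any nonconvex problem in this class. The proof rests on a unique continuation theorem: a Baire generic control of the convexified system is determined, among all admissible controls, by the values of its state on any open set.

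*2020 Mathematics Subject Classification.* Primary: 49J20; Secondary: 49J45, 35J66, 35B60, 35R30.

*Key words and phrases.* Optimal control, semilinear elliptic equation, Cesari condition, relaxed control, nonexistence, unique continuation.

## 1. Introduction

The basic existence theorem of optimal control, due to Filippov and Cesari, assumes that the set of available costs and velocities is convex (see [6], [12]). For ordinary differential equations this assumption can often be dropped. Neustadt [17] dropped it for systems linear in the state, and wider classes were found in [2], [5], [18]. The mechanism is Lyapunov's convexity theorem, which replaces a relaxed control by a classical one with the same end point and no greater cost. Existence obtained in this way holds for every continuous terminal cost.

For elliptic equations, existence without convexity was studied by Lou [13], [14] and Luan [15], [16]; see [8] for recent work on bang-bang optimal controls. In particular, Luan [16] considered the equation $-\Delta y=f(y)+u$ with $\partial_\nu y=g(y)$ and the running cost $Ay^2+Byu+Cu^2$. Here Cesari's condition is $C\ge0$, and [16] gives sufficient conditions for existence when $C<0$. The arguments of [13]–[16] examine the adjoint state of an optimal relaxed control, so they depend on the whole cost functional.

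In a Neumann problem the boundary values of the state are free, and they play the part of the terminal state. This raises the question of which nonconvex elliptic problems have an existence theorem of Neustadt's kind, valid whatever continuous cost is put on those values. We show that, under the assumptions of Section 2, there are none. The result has three features.

(i) It is a necessary and sufficient condition for each individual problem. The domain, the equation and the running cost are not varied.

(ii) The state may be observed on an arbitrarily small set, far from the points where convexity fails. Interior observation is covered for all $n\ge2$ and all continuous fluxes. Boundary observation is covered for smooth fluxes if $n\le3$, and for generic fluxes in every dimension $n\ge2$.

(iii) The equation may be nonlinear in both the state and the control. The running cost is any continuous function, and the control domain is any compact metric space.

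If the whole state is observed, the necessity of convexity is elementary, since the state determines the right-hand side. Our main step is to show that, for a generic control, any open piece of the state already does so. Lyapunov's theorem is known to fail for general vector measures in infinite dimensions [10], but that linear theory does not give such a statement.

The proof uses several known ideas. In the $L$-problem of moments [11], the sign of a test function is determined by its moments. We take as test function an exponentially growing solution of the adjoint equation, as in [19], with a holomorphic phase and spherical geometry, as in [20] and [9]. For a nonlinear equation this solution depends on the control that it defines. The linearization error is also multiplied by an exponentially large weight. We resolve the first difficulty by a two-scale expansion with moving switching surfaces and a fixed point argument. We resolve the second by combining a Carleman estimate with a localized form of the quadratic growth inequality for bang-bang controls (see [3]). A Baire argument finishes the proof. The category method is normally used to produce extremal solutions of differential inclusions [4], [7]. Here it produces solutions that cannot be replaced by extremal ones.

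Section 2 states the problem and the results. Section 3 collects the facts on relaxed controls and two weighted estimates. Section 4 proves the main results, and two propositions are proved in the Appendix.

## 2. Formulation of the optimal control problem and the main results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $U$ be a compact metric space, and let $\mathcal U$ be the set of measurable maps $u:\Omega\to U$. For a given flux $\mu\in C(\Gamma)$, consider

$$
\begin{cases}-\Delta y=f(x,y,u)&\text{in }\Omega,\\ \partial_\nu y=g(x,y)+\mu&\text{on }\Gamma.\end{cases}\tag{1}
$$

We make the following assumption on $f$, $g$ and the running cost $L$.

**(S)** The functions $f$ and $L$ are continuous on $\bar\Omega\times\mathbb R\times U$, and $y\mapsto f(x,y,u)+r_1y$ is nonincreasing for some constant $r_1>0$. The functions

$$
f^-(x,y)=\min_{u\in U}f(x,y,u),\qquad f^+(x,y)=\max_{u\in U}f(x,y,u)
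$$

belong to $C^\infty(\bar\Omega\times\mathbb R)$ and satisfy $f^-<f^+$. Moreover, $g\in C^\infty(\Gamma\times\mathbb R)$ and $\partial_yg\le0$.

The condition on $f^\pm$ holds, for example, if $U\subset\mathbb R$ has at least two points and $f$ is smooth and strictly increasing in $u$.

An *observation set* $\omega$ is a nonempty open subset of $\Omega$, or a nonempty relatively open subset of $\Gamma$. Given a continuous functional $G:L^2(\omega)\to\mathbb R$, put

$$
J(u)=J_0(u)+G(y_u|_\omega),\qquad J_0(u)=\int_\Omega L(x,y_u,u)\,dx,
$$

where $y_u$ solves (1). The optimal control problem is the following.

**(P)** Minimize $J$ over $\mathcal U$.

Cesari's condition at $(x,y)$ is the convexity of

$$
\mathcal E(x,y)=\{(l,w):\ l\ge L(x,y,u),\ w=f(x,y,u)\text{ for some }u\in U\}.
$$

Let $f_0=(f^++f^-)/2$ and $f_1=(f^+-f^-)/2>0$. Let $\Theta$ be the set of measurable functions $\theta:\Omega\to[-1,1]$. Unless the weak topology is mentioned, $\Theta$ carries the $L^1$ metric, in which it is complete and separable. We denote by $y_\theta$ the solution of the convexified system

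$$
\begin{cases}-\Delta y=f_0(x,y)+\theta f_1(x,y)&\text{in }\Omega,\\ \partial_\nu y=g(x,y)+\mu&\text{on }\Gamma.\end{cases}\tag{2}
$$

Let $\xi$ and $\eta$ be the solutions for $\theta\equiv-1$ and $\theta\equiv1$. We call $(x,y)$ *reachable* if $x\in\Omega$ and $\xi(x)\le y\le\eta(x)$.

A control $\bar\theta\in\Theta$ is *$\omega$-rigid* if the only $\theta\in\Theta$ with $y_\theta=y_{\bar\theta}$ on $\omega$ is $\bar\theta$ itself. It is *interior rigid* if it is $\omega$-rigid for every observation set $\omega\subset\Omega$. It is *boundary rigid* if the same holds for every observation set $\omega\subset\Gamma$.

**Theorem 2.1.** *Suppose that (S) holds.*

*(i) For every $\mu\in C(\Gamma)$, the interior rigid controls form a residual subset of $\Theta$. Moreover, every $\theta\in\Theta$ can be made interior rigid by giving it values in $\{-1,1\}$ on a suitable set of arbitrarily small measure.*

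*(ii) There is a dense $G_\delta$ set $\mathcal M\subset C(\Gamma)$, depending only on $\Omega$, $f^\pm$ and $g$, such that for $\mu\in\mathcal M$ both assertions hold for boundary rigid controls. If $n\le3$, then $C^\infty(\Gamma)\subset\mathcal M$.*

The remaining results use the following hypothesis on the observation.

**(O)** Either $\omega\subset\Omega$ and $\mu\in C(\Gamma)$, or $\omega\subset\Gamma$ and $\mu\in\mathcal M$.

**Theorem 2.2.** *Suppose that (S) and (O) hold. Then the following are equivalent.*

*(i) $\mathcal E(x,y)$ is convex at every reachable point.*

*(ii) Problem (P) has an optimal control for every continuous $G$.*

*(iii) Problem (P) has an optimal control for every $G$ of the form*

$$
G(y)=\gamma\big(\|y-y_d\|_{L^2(\omega)}\big),\tag{3}
$$

*where $y_d\in C(\bar\Omega)$ and $\gamma$ is bounded, continuous and nondecreasing, with $\gamma(0)=0$.*

Neustadt's theorem is often stated as the closedness of the attainable set. Its elliptic form is decided by the first corollary.

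**Corollary 1.** *Under (S) and (O), the set $\{y_u|_\omega:u\in\mathcal U\}$ is closed in $L^2(\omega)$ if and only if $f(x,y,U)$ is an interval at every reachable point. The same condition is necessary and sufficient for $\|y_u-y_d\|^2_{L^2(\omega)}$ to have a minimizer for every $y_d\in L^2(\omega)$.*

The second corollary concerns the problem of [16] with smooth data.

**Corollary 2.** *Suppose that (S) and (O) hold, that $U=[a,b]$, that the right-hand side in (1) is $f(y)+u$, and that $L=Ay^2+Byu+Cu^2$. Then (P) has an optimal control for every continuous $G$ if and only if $C\ge0$. If $C<0$, then, whatever $A$ and $B$ are, existence fails for some $G$ of the form (3) with $\sup|G|$ arbitrarily small.*

Theorem 2.1 also applies to a coefficient inverse problem. Uniqueness from few measurements is known for structured classes, such as finite-dimensional spaces of potentials [1] and piecewise polynomial conductivities [22]. In the next result the competing coefficients are subject only to pointwise bounds.

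**Corollary 3.** *Let $0<a<b$. For measurable $q:\Omega\to[a,b]$, let $y_q$ solve $-\Delta y+qy=0$ with $\partial_\nu y=\mu$. For a residual set of positive $\mu\in C(\Gamma)$, which contains all smooth positive $\mu$ if $n\le3$, the following holds. Each $q$ in an $L^1$-residual set is determined, among all measurable potentials with values in $[a,b]$, by the restriction of $y_q$ to any nonempty open subset of $\Gamma$.*

**Remark 1.** The restriction $n\ge2$ is essential. Take $\Omega=(0,1)$, $\omega=\Gamma$, $f=-y+u$, $U=\{-1,1\}$ and $L=0$. By Lyapunov's theorem, the moments $\int\theta e^{\pm x}dx$ of any $\theta\in\Theta$ are those of some $u\in\mathcal U$. The two states then have the same boundary values, so (P) is solvable for every continuous $G$.

**Remark 2.** In general the functional in (3) cannot be taken differentiable. Let $\omega\subset\Gamma$, $f=-y+u$, $g=0$, $U=[-1,1]$ and $L=y-u^2$. If $G$ is of class $C^1$, the adjoint state satisfies $-\Delta\psi+\psi=-1$. Hence $\{\psi=0\}$ is a null set, and the argument of [14], [16] gives an optimal control. Theorem 2.2 does not decide existence for one prescribed $G$, such as $G=0$.

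**Remark 3.** Interior rigid and boundary rigid controls must come arbitrarily close to the constraint in every ball. Indeed, if $|\theta|\le1-\delta$ on a ball, a small bump supported there can be added to the state. We do not know whether $\mathcal M$ contains every smooth flux when $n\ge4$.

## 3. Relaxed controls and weighted estimates

Let $\mathcal R$ be the set of relaxed controls, that is, of weakly measurable maps $\sigma$ from $\Omega$ to the probability measures on $U$. In its weak star topology $\mathcal R$ is compact and metrizable, and $\mathcal U$ is dense in it ([21], Theorems IV.2.1 and IV.2.6). The state $y_\sigma$ and the costs $J_0(\sigma)$, $J(\sigma)$ are defined by integrating $f$ and $L$ against $\sigma(x)$. The following standard facts are proved in the Appendix.

**Proposition 1.** *Let (S) hold. The states $y_\sigma$ and $y_\theta$ exist and are unique in $H^1(\Omega)\cap C(\bar\Omega)$. They are uniformly bounded when $\mu$ stays bounded. The maps $(\sigma,\mu)\mapsto y_\sigma$ and $(\theta,\mu)\mapsto y_\theta$ are continuous into $C(\bar\Omega)$, even for the weak topology of $\Theta$. For fixed $\mu$,*

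$$
\{y_\sigma:\sigma\in\mathcal R\}=\{y_\theta:\theta\in\Theta\},
$$

*and all these states lie between $\xi$ and $\eta$.*

Consequently $J_0$ and $J$ are continuous on $\mathcal R$, and

$$
\inf_{\mathcal U}J=\min_{\mathcal R}J.\tag{4}
$$

The weighted estimates are set in the half-space

$$
\mathbb H=\{X=(s,t,x'')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}:s>0\}.
$$

Fix $K>0$ and define

$$
\Lambda=\partial_s^2+\partial_t^2+\beta\Delta_{x''},\qquad \beta=\frac1{K^2(s^2+t^2)},
$$

$$
P_\tau=e^{-\tau s}\Lambda e^{\tau s}=\Lambda+2\tau\partial_s+\tau^2 .
$$

The operator $\Lambda$ is formally self-adjoint, and the formal adjoint of $P_\tau$ is $P_{-\tau}$.

Let $Q\Subset\mathbb H$ be an open box with edges parallel to the axes. With norms taken over $Q$, put

$$
\|R\|_\tau=\|R\|_{L^2}+\tau^{-1}\|\nabla R\|_{L^2},\qquad |R|_\tau=\|R\|_{L^\infty}+\tau^{-1}\|\nabla R\|_{L^\infty}.
$$

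From now on $\tau$ is large, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $\tau$.

**Lemma 3.1.** *There is a linear operator $T_\tau:L^2(Q)\to H^2(Q)$ such that $P_\tau T_\tau E=E$ and*

$$
\|T_\tau E\|_\tau\lesssim\tau^{-1}\|E\|_{L^2},\qquad
|T_\tau E|_\tau\lesssim\tau^{n/2-1}\|E\|_{L^2}+\tau^{-2}\|E\|_{L^\infty}.\tag{5}
$$

*It is compact from $L^\infty(Q)$ to $C^1(\bar Q)$.*

*Proof.* Take a box $Q'$ with $Q\Subset Q'\Subset\mathbb H$. Since $\partial_s\beta\le0$, every $w\in C_c^\infty(Q')$ satisfies

$$
-\int (P_{-\tau}w)\,\partial_sw=2\tau\int|\partial_sw|^2-\frac12\int\partial_s\beta\,|\nabla_{x''}w|^2\ge2\tau\int|\partial_sw|^2 .
$$

The Cauchy–Schwarz and Poincaré inequalities give $\|w\|_{L^2(Q')}\lesssim\tau^{-1}\|P_{-\tau}w\|_{L^2(Q')}$.

Extend $E$ by zero. By duality, $P_\tau R=E$ has a solution in $Q'$ with $\|R\|_{L^2(Q')}\lesssim\tau^{-1}\|E\|_{L^2}$. The solution of least norm depends linearly on $E$, and we let $T_\tau E$ be its restriction to $Q$.

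After dilation by the factor $\tau$, the operator $\tau^{-2}P_\tau$ is uniformly elliptic with uniformly smooth coefficients. Apply the interior estimates on balls whose radius before dilation is comparable to $1/\tau$. Summing the $H^2$ estimates gives the first bound in (5). The $W^{2,p}$ estimates with $p>n$ give the second bound and the compactness. $\square$

**Lemma 3.2.** *Let $H\in C^1(\bar Q)$ satisfy $|H-\sin\tau t|_\tau\le1/10$. Then $H\ne0$ a.e. For $v\in L^\infty(Q)$ and $\zeta,R\in H^1(Q)$,*

$$
\int_Qe^{\tau s/2}|v\zeta|\lesssim\|v\|_{L^\infty}^{1/2}\Big(\int_Qe^{\tau s}|Hv|\Big)^{1/2}\|\zeta\|_\tau,\tag{6}
$$

$$
\int_Q|\operatorname{sign}(H+R)-\operatorname{sign}H|\,|\zeta|\lesssim\|R\|_\tau\|\zeta\|_\tau.\tag{7}
$$

*Proof.* Fix $(s,x'')$ and divide the $t$-edge of $Q$ into intervals $I$ of length between $1/(20\tau)$ and $1/(10\tau)$. On each $I$, either $|\sin\tau t|\ge3/5$ throughout or $|\cos\tau t|\ge3/5$ throughout. Hence $|H|\ge1/2$ on $I$, or $|\partial_tH|\ge\tau/2$ on $I$. In both cases

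$$
|\{t\in I:|H|\le\lambda\}|\le4\lambda/\tau\qquad\text{for all }\lambda>0.\tag{8}
$$

In particular $H\neq0$ a.e. It also follows that

$$
\int_I|v|\le\frac{4\lambda}{\tau}\|v\|_{L^\infty}+\frac1\lambda\int_I|Hv|.
$$

Optimizing in $\lambda$, we get

$$
\Big(\int_I|v|\Big)^2\lesssim\tau^{-1}\|v\|_{L^\infty}\int_I|Hv|.
$$

On the other hand,

$$
\sup_I\zeta^2\lesssim\tau\int_I\big(\zeta^2+\tau^{-2}|\partial_t\zeta|^2\big).\tag{9}
$$

The weight $e^{\tau s}$ is constant on $I$. Combine the last two inequalities, sum over $I$, integrate in $(s,x'')$ and use the Cauchy–Schwarz inequality. This gives (6).

The two signs in (7) can differ on $I$ only where $|H|\le\sup_I|R|$. By (8), the integral over $I$ is at most $8\tau^{-1}\sup_I|R|\sup_I|\zeta|$. Applying (9) to $R$ and $\zeta$, and summing as before, we obtain (7). $\square$

## 4. The proofs of the main results

We need rapidly switching approximate solutions of the state and adjoint equations. Let $F_0,F_1\in C^\infty(\mathbb H\times\mathbb R)$, and write

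$$
\mathcal N(X,w,H)=\partial_wF_0(X,w)\,H+\partial_wF_1(X,w)\,|H|.
$$

The next proposition is proved in the Appendix.

**Proposition 2.** *Let $m_0\in C^\infty(\mathbb H)$ solve $\Lambda m_0+F_0(X,m_0)=0$. Let $Q'\Subset\mathbb H$ be a box and $N\ge1$ an integer. For large $\tau$ there are $\tilde w,\tilde H\in C^{1,1}(\bar Q')$ such that, with norms taken over $Q'$,*

$$
\|\tilde w-m_0\|_{C^1}+|\tilde H-\sin\tau t|_\tau\lesssim\tau^{-1},\tag{10}
$$

*and, almost everywhere in $Q'$,*

$$
\big|\Lambda\tilde w+F_0(X,\tilde w)+F_1(X,\tilde w)\operatorname{sign}\tilde H\big|
+\big|P_\tau\tilde H+\mathcal N(X,\tilde w,\tilde H)\big|\lesssim\tau^{-N}.\tag{11}
$$

Rigidity will be obtained from countably many approximate statements. A *test* consists of an open ball $O$, a sphere $\Sigma\subset O$, an open ball $B_\varrho(p)$ with $p\in\Sigma$, and a number $\delta>0$. A pair $(\bar\theta,\bar\mu)\in\Theta\times C(\Gamma)$ *passes* the test if, for every $\theta\in\Theta$, the difference $z=y_\theta-y_{\bar\theta}$ of the states with flux $\bar\mu$ satisfies

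$$
z=0\ \text{ on }(B_\varrho(p)\cap\Omega)\cup(O\cap\Gamma)\quad\Longrightarrow\quad|z|<\delta\ \text{ on }\Sigma\cap\bar\Omega.\tag{12}
$$

**Proposition 3.** *Let (S) hold, and let a test, a pair $(\theta_0,\mu_0)$ and $\delta'>0$ be given. Assume that $O\subset\Omega$ or that $\mu_0$ is smooth. Then some pair $(\bar\theta,\bar\mu)$ passes the test and satisfies*

$$
\|\bar\theta-\theta_0\|_{L^1(\Omega)}+\|\bar\mu-\mu_0\|_{C(\Gamma)}<\delta'.
$$

*If $O\subset\Omega$ or $n\le3$, one can take $\bar\mu=\mu_0$.*

*Proof.* **Step 1. Coordinates in a thin shell.** Let $x\mapsto x^*$ be the inversion $x\mapsto(x-p)/|x-p|^2$ followed by a rigid motion, chosen so that $\Sigma\setminus\{p\}$ is mapped onto $\{x_2^*=0\}$. Put

$$
S=\{x\neq p:|x_2^*|<\pi/(2K)\}.
$$

For large $K$, this is the region between two spheres that are tangent at $p$ and tend to $\Sigma$ as $K\to\infty$. Fix $K$ so that $S\subset O$ and $|S|<\delta'/4$. The control will be changed only in $S$.

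The formulas

$$
s+it=e^{K(x_1^*+ix_2^*)},\qquad x''=(x_3^*,\dots,x_n^*)
$$

define a diffeomorphism of $S$ onto $\mathbb H$, by which we identify these two sets. The Kelvin transformation and the conformality of the exponential give

$$
\Delta(kw)=k\rho\,\Lambda w,\qquad k=|x-p|^{2-n},\qquad\rho=|x-p|^{-4}K^2(s^2+t^2).
$$

Put $F_j(X,w)=(k\rho)^{-1}f_j(x,kw)$ for $j=0,1$. In $S\cap\Omega$, the differential equation in (2) for $y=kw$ becomes

$$
\Lambda w+F_0(X,w)+\theta F_1(X,w)=0.\tag{13}
$$

Redefine $\theta_0$ to be $0$ on $S\cap\Omega$, and let $y_0$ be its state with flux $\mu_0$. By elliptic regularity, $y_0$ is smooth on $S\cap\bar\Omega$. Extend $m_0=y_0/k$ smoothly to $\mathbb H$, and extend $F_0,F_1$ smoothly to $\mathbb H\times\mathbb R$. The function $\Lambda m_0+F_0(X,m_0)$ vanishes in $S\cap\Omega$. After subtracting it from $F_0$, we may assume that it vanishes on all of $\mathbb H$.

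Choose $s_0>0$ such that $s\ge4s_0$ on $\Sigma\setminus B_\varrho(p)$. Since $x^*$ is bounded outside $B_\varrho(p)$, the set

$$
\mathcal A=\{x\in S\setminus B_\varrho(p):s\ge s_0\}
$$

is a compact subset of $\mathbb H$. Fix boxes with $\mathcal A\subset Q\Subset Q'\Subset\mathbb H$, and put $D=Q\cap\Omega$. On $Q'$, the Lebesgue and Sobolev norms in the variables $x$ and $X$ are equivalent.

Take $N=1$ if $n\le3$ and $N=n$ otherwise. In both cases

$$
N+1>n/2.\tag{14}
$$

Let $\tilde w$ and $\tilde H$ be given by Proposition 2.

**Step 2. An approximate state on $\Omega$.** Choose a smooth function $\kappa$ with $0\le\kappa\le1$, equal to $0$ on $Q$ and to $1$ outside a compact subset of $Q'$. Set

$$
\tilde y=y_0+(1-\kappa^{2N+2})(k\tilde w-y_0).
$$

By (10), the terms of $\Delta\tilde y$ that contain derivatives of $\kappa$ are $O(\tau^{-1}\kappa^{2N})$. Also $\tilde y-y_0=O(\tau^{-1})$ and $\tilde y-k\tilde w=O(\tau^{-1}\kappa^{2N+2})$. Hence (11) gives, in $Q'\cap\Omega$,

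$$
-\Delta\tilde y=f_0(x,\tilde y)+\hat\theta f_1(x,\tilde y),\qquad
\hat\theta=(1-\kappa^{2N+2})\operatorname{sign}\tilde H+O(\tau^{-1}\kappa^{2N}+\tau^{-N}).
$$

By Young's inequality, a term $O(\tau^{-1}\kappa^{2N})$ is bounded by $\kappa^{2N+2}+O(\tau^{-N-1})$. Therefore $|\hat\theta|\le1+O(\tau^{-N})$.

Define $\tilde\theta\in\Theta$ to be $\operatorname{sign}\tilde H$ on $D$, the truncation of $\hat\theta$ to $[-1,1]$ on $(Q'\setminus Q)\cap\Omega$, and $\theta_0$ elsewhere. Then

$$
\begin{cases}-\Delta\tilde y=f_0(x,\tilde y)+\tilde\theta f_1(x,\tilde y)+O(\tau^{-N})&\text{in }\Omega,\\ \partial_\nu\tilde y=g(x,\tilde y)+\tilde\mu&\text{on }\Gamma,\end{cases}\tag{15}
$$

where the second line defines $\tilde\mu\in C(\Gamma)$. By (10), $\tilde\mu=\mu_0+O(\tau^{-1})$. If $O\subset\Omega$, then $\tilde\mu=\mu_0$.

Put $\bar\mu=\mu_0$ if $n\le3$, and $\bar\mu=\tilde\mu$ otherwise. By the choice of $N$,

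$$
\|\bar\mu-\tilde\mu\|_{C(\Gamma)}\lesssim\tau^{-N}.\tag{16}
$$

All states in the rest of the proof have flux $\bar\mu$. They are bounded uniformly in $\tau$.

**Step 3. A control equal to the sign of its own adjoint solution.** Consider the closed convex set

$$
\mathcal K=\{R\in C^1(\bar Q):\|R\|_\tau\le\tau^{-N},\ |R|_\tau\le1/20\}.
$$

For large $\tau$, Lemma 3.2 applies to $\tilde H+R$ for every $R\in\mathcal K$. Let $\theta_R$ equal $\operatorname{sign}(\tilde H+R)$ on $D$ and $\tilde\theta$ elsewhere, and let $y_R$ be its state.

Subtract (15) from the equation for $y_R$, and test with $d=y_R-\tilde y$. Monotonicity and (16) give

$$
\|d\|_{H^1(\Omega)}^2\lesssim\int_D|\theta_R-\tilde\theta|\,|d|+\tau^{-N}\|d\|_{H^1(\Omega)}.
$$

Applying (7), with an $H^1$ extension of $d$ as $\zeta$, we obtain

$$
\|y_R-\tilde y\|_{H^1(\Omega)}\lesssim\tau^{-N}.\tag{17}
$$

Define on $Q$

$$
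E_R=\mathbf 1_D\big[P_\tau\tilde H+\mathcal N(X,y_R/k,\tilde H+R)\big].
$$

The function $\mathcal N$ is locally Lipschitz, and $\tilde y=k\tilde w$ on $D$. Thus (11) and (17) imply $\|E_R\|_{L^2}\lesssim\tau^{-N}$ and $\|E_R\|_{L^\infty}\lesssim1$. By (5),

$$
\|T_\tau E_R\|_\tau\lesssim\tau^{-N-1},\qquad|T_\tau E_R|_\tau\lesssim\tau^{n/2-N-1}+\tau^{-2}.
$$

In view of (14), the map $R\mapsto-T_\tau E_R$ sends $\mathcal K$ into itself for large $\tau$. Its range is relatively compact by Lemma 3.1.

This map is also continuous. If $R_j\to R$ in $\mathcal K$, then $\theta_{R_j}\to\theta_R$ a.e., because $\tilde H+R\ne0$ a.e. Hence $y_{R_j}\to y_R$ and $E_{R_j}\to E_R$ uniformly.

Schauder's theorem gives a fixed point $R$. Put

$$
H=\tilde H+R\in H^2(Q),\qquad\bar\theta=\theta_R,\qquad\bar w=y_R/k,
$$

and let $c=\partial_wF_0(X,\bar w)+\bar\theta\,\partial_wF_1(X,\bar w)$ on $D$. Since $|H|=\bar\theta H$ on $D$, we have

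$$
\bar\theta=\operatorname{sign}H,\qquad(\Lambda+c)(e^{\tau s}H)=0\qquad\text{a.e. in }D.\tag{18}
$$

**Step 4. The pair passes the test.** Let $\theta\in\Theta$, and suppose that $z=y_\theta-y_{\bar\theta}$ satisfies the hypothesis of (12). The constants below do not depend on $\theta$.

The two states agree on $O\cap\Gamma$, so their Neumann data agree there too. Hence the extension of $z$ by zero has a uniformly bounded Laplacian in $O$. It belongs to $H^2_{\rm loc}(O)$ and is uniformly bounded in $C^1(\bar Q)$.

Choose a smooth function $\chi(s)$ with $0\le\chi\le1$, equal to $0$ for $s\le s_0$ and to $1$ for $s\ge2s_0$. Put

$$
Z=\chi z/k,\qquad v=\chi\,(\theta-\bar\theta)F_1(X,y_\theta/k),\qquad W=e^{\tau s/2}Z,
$$

with $v=c=0$ on $Q\setminus D$. Then $Z$ is supported in $\mathcal A\Subset Q$, and $v$ is uniformly bounded. By (13) and Taylor's formula,

$$
|\Lambda Z+cZ+v|\lesssim Z^2+\mathbf 1_{\{s\le2s_0\}}\qquad\text{a.e. in }Q.\tag{19}
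$$

Since $F_1>0$, $|\theta|\le1$ and $\bar\theta=\operatorname{sign}H$ on $D$, we have $Hv=-|Hv|$. Since $Z=0$ outside $D$, integration by parts and (18) give

$$
\int_Qe^{\tau s}H(\Lambda Z+cZ)=0.
$$

It now follows from (19) that

$$
\int_Qe^{\tau s}|Hv|\lesssim\|W\|_{L^2}^2+e^{2\tau s_0}.\tag{20}
$$

To absorb the first term on the right, we apply Lemma 3.1 with half the weight. Let $\zeta=T_{\tau/2}W$. Then $\|\zeta\|_\tau\lesssim\tau^{-1}\|W\|_{L^2}$, and

$$
\|W\|_{L^2}^2=\int_Q\zeta\,P_{-\tau/2}W=\int_Q\zeta\,e^{\tau s/2}\Lambda Z.
$$

By (19), $|\Lambda Z|\lesssim|v|+|Z|+\mathbf 1_{\{s\le2s_0\}}$. Using (6) and then (20), we find

$$
\|W\|_{L^2}\lesssim\frac1\tau\Big[\Big(\int_Qe^{\tau s}|Hv|\Big)^{1/2}+\|W\|_{L^2}+e^{\tau s_0}\Big]
\lesssim\frac1\tau\big(\|W\|_{L^2}+e^{\tau s_0}\big).
$$

Thus $\|W\|_{L^2}\le e^{\tau s_0}$ for large $\tau$, and consequently

$$
\int_{Q\cap\{s>3s_0\}}z^2\lesssim e^{-\tau s_0}.
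$$

The domain of integration is a fixed neighborhood of $\Sigma\setminus B_\varrho(p)$, and $z$ is uniformly Lipschitz there. Hence $|z|<\delta$ on $\Sigma\setminus B_\varrho(p)$ once $\tau$ is large, independently of $\theta$. On the rest of $\Sigma$ we have $z=0$. So the pair passes the test.

Finally, $\bar\theta$ differs from the original $\theta_0$ only in $S$, and $\bar\mu\to\mu_0$ as $\tau\to\infty$. This gives the required closeness. $\square$

*Proof of Theorem 2.1.* For a given test, let $\mathcal G$ be the set of pairs that pass it, and let $\mathcal G_\mu=\{\theta:(\theta,\mu)\in\mathcal G\}$.

The set $\mathcal G$ is open even when $\Theta$ has the weak topology. Indeed, suppose that $(\bar\theta_j,\mu_j)\notin\mathcal G$ converge, and that $\theta_j$ violate (12). The set $\Theta$ is weakly compact and metrizable. By Proposition 1, a weak limit point of $(\theta_j)$ violates (12) for the limiting pair.

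We use the following countable family of tests. The ball is $O=B_{2r}(x_0)$, and $\Sigma$ is the sphere with diameter $[p,q]$, where $p\ne q$ lie in $B_r(x_0)$. All of $x_0,p,q,r,\varrho,\delta$ are rational. Suppose that a pair passes all such tests with a given $O$. Varying $q$ and $\delta$, we see that each difference $z$, extended by zero, has the following property:

$(*)$ If $z$ vanishes on $O\cap\Gamma$ and on a nonempty open subset of $B_r(x_0)$, then $z=0$ in $B_r(x_0)$.

(i) Fix $\mu$. For the tests with $O\subset\Omega$, the sets $\mathcal G_\mu$ are open, and they are dense by Proposition 3. Let $\bar\theta$ belong to all of them. By $(*)$, the interior of $\{z=0\}$ is relatively closed in $\Omega$. If it is nonempty, then $z\equiv0$, and $\theta=\bar\theta$ because $f_1>0$. Hence $\bar\theta$ is interior rigid.

For the second assertion, fix $\theta_0\in\Theta$. Let $\mathcal X$ be the set of $\theta$ such that $\theta(x)\in\{\theta_0(x),-1,1\}$ a.e. It is complete for the metric $|\{\theta\ne\theta'\}|$, and each $\mathcal G_\mu\cap\mathcal X$ is open in it. By Baire's theorem it suffices to prove that these sets are dense in $\mathcal X$.

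Given $\theta\in\mathcal X$, choose $\theta_j\in\mathcal G_\mu$ with $\theta_j\to\theta$ a.e. We can write

$$
\theta_j=(1-\lambda_j)\theta+\lambda_je_j,\qquad e_j(x)\in\{-1,1\},\quad0\le\lambda_j\le1,\quad\lambda_j\to0\text{ a.e.}
$$

The function $\lambda_j$ is a weak limit of characteristic functions, and $\mathcal G_\mu$ is weakly open. So there is a set $E_j$ with $|E_j|\le\int\lambda_j+1/j$ such that $(1-\mathbf 1_{E_j})\theta+\mathbf 1_{E_j}e_j\in\mathcal G_\mu$. These controls converge to $\theta$ in $\mathcal X$.

(ii) Let $\mathcal M$ be the set of $\mu$ for which $\mathcal G_\mu$ is dense for every test in the family. If $n\le3$, it contains $C^\infty(\Gamma)$ by Proposition 3.

Take a test and a ball $\mathcal B$ from a countable base of $\Theta$. The set $\{\mu:\mathcal G_\mu\cap\mathcal B\ne\emptyset\}$ is open. It is dense by Proposition 3 and the density of smooth fluxes. Since $\mathcal M$ is the intersection of these countably many sets, it is a dense $G_\delta$.

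Let $\mu\in\mathcal M$, let $\bar\theta$ belong to all the sets $\mathcal G_\mu$, and suppose that $z=0$ on an observation set $\omega\subset\Gamma$. Choose $x_0$ and $r$ so that $B_r(x_0)$ meets $\Gamma$ and $B_{2r}(x_0)\cap\Gamma\subset\omega$. The extended function $z$ vanishes on $B_r(x_0)\setminus\bar\Omega$. By $(*)$, it vanishes on $B_r(x_0)\cap\Omega$. Part (i) then gives $\theta=\bar\theta$. The assertion on changes on small sets follows as in (i). $\square$

*Proof of Theorem 2.2.* (i)$\Rightarrow$(ii) is the classical argument. Let $\sigma$ minimize $J$ on $\mathcal R$. By convexity,

$$
\Big(\int_UL(x,y_\sigma,u)\,\sigma(x)(du),\ \int_Uf(x,y_\sigma,u)\,\sigma(x)(du)\Big)\in\mathcal E(x,y_\sigma(x))\quad\text{a.e.}
$$

Filippov's selection lemma gives $u\in\mathcal U$ with the same state and no greater cost.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $\mathcal E(x_0,y_0)$ is not convex at some reachable point. Then there are $u_1,u_2\in U$ and $\lambda_0\in(0,1)$ such that

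$$
(l_0,w_0):=\lambda_0(L,f)(x_0,y_0,u_1)+(1-\lambda_0)(L,f)(x_0,y_0,u_2)\notin\mathcal E(x_0,y_0).
$$

Necessarily $f(x_0,y_0,u_1)\ne f(x_0,y_0,u_2)$. Hence, near $(x_0,y_0,w_0)$, the equation

$$
w=\lambda f(x,y,u_1)+(1-\lambda)f(x,y,u_2)
$$

defines a continuous function $\lambda(x,y,w)\in(0,1)$. Since $U$ is compact, there is an open neighborhood $\mathcal V$ of $(x_0,y_0,w_0)$ on which, for all $u\in U$,

$$
f(x,y,u)=w\quad\Longrightarrow\quad L(x,y,u)>\lambda L(x,y,u_1)+(1-\lambda)L(x,y,u_2).\tag{21}
$$

By the intermediate value theorem, some constant control in $\Theta$ has a state equal to $y_0$ at $x_0$. On a small ball around $x_0$, replace this control by the constant $(w_0-f_0(x_0,y_0))/f_1(x_0,y_0)$. If the ball is small enough, the new state satisfies $(x,y,-\Delta y)\in\mathcal V$ on it. By Theorem 2.1, the new control is an a.e. limit of $\omega$-rigid controls. So there is an $\omega$-rigid $\bar\theta$ whose state $\bar y$ satisfies

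$$
(x,\bar y,-\Delta\bar y)\in\mathcal V\quad\text{on a set }E\text{ of positive measure}.
$$

Put $\bar J=\min\{J_0(\sigma):y_\sigma=\bar y\}$. We claim that

$$
u\in\mathcal U,\quad y_u=\bar y\quad\Longrightarrow\quad J_0(u)>\bar J.\tag{22}
$$

Indeed, replacing $u$ on $E$ by $\lambda\delta_{u_1}+(1-\lambda)\delta_{u_2}$ preserves the state. By (21), it strictly lowers the cost.

For $r\ge0$ define

$$
\gamma_0(r)=\max\{\bar J-J_0(\sigma):\ \sigma\in\mathcal R,\ \|y_\sigma-\bar y\|_{L^2(\omega)}\le r\}.
$$

This function is nonnegative, nondecreasing and bounded. By rigidity and Proposition 1, $y_\sigma=\bar y$ on $\omega$ implies $y_\sigma=\bar y$ on $\Omega$. Thus $\gamma_0(0)=0$. Since $\mathcal R$ is compact, $\gamma_0(r)\to0$ as $r\to0$.

For any $\delta>0$, set

$$
\gamma(r)=\delta\min\{r,1\}+\int_1^2\gamma_0(rl)\,dl.\tag{23}
$$

Then $\gamma$ is bounded, continuous and nondecreasing, $\gamma(0)=0$, and $\gamma>\gamma_0$ on $(0,\infty)$. Define $G$ by (3) with $y_d=\bar y$.

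If $y_\sigma\ne\bar y$, then $J(\sigma)>\bar J$. Hence $\min_{\mathcal R}J=\bar J$, and $\inf_{\mathcal U}J=\bar J$ by (4). By (22), this infimum is not attained. So (iii) fails. $\square$

*Proof of Corollary 1.* Take $L=0$. Then $\mathcal E(x,y)$ is convex exactly when $f(x,y,U)$ is an interval. If this holds at all reachable points, every relaxed state is a classical state by Filippov's lemma. The attainable set is then compact.

Otherwise, (22) says that the rigid state $\bar y$ constructed above is not a classical state. By rigidity, $\bar y|_\omega$ is not attainable. It lies in the closure of the attainable set because $\mathcal U$ is dense in $\mathcal R$. For $y_d=\bar y|_\omega$, the infimum $0$ is therefore not attained. $\square$

*Proof of Corollary 2.* The set $\mathcal E(x,y)$ is convex exactly when $C\ge0$, which gives the first assertion.

Let $C<0$. The least relaxed running cost of the state $y_\theta$ is

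$$
I(\theta)=\int_\Omega\big[Ay_\theta^2+By_\theta v+C((a+b)v-ab)\big]dx,\qquad v=\frac{a+b}2+\frac{b-a}2\,\theta .
$$

The functional $I$ is continuous on $\Theta$, and the controls with $|\theta|=1$ a.e. form a closed nowhere dense set. Choose an $\omega$-rigid $\bar\theta$ outside this set with $I(\bar\theta)<\inf I+\delta$.

The only classical control with state $y_{\bar\theta}$ is the corresponding $v$. Its cost exceeds $I(\bar\theta)$, since $C(v-a)(v-b)>0$ on a set of positive measure. So (22) holds, and $\gamma_0\le\delta$. The function (23) then gives nonexistence with $0\le G\le2\delta$. $\square$

*Proof of Corollary 3.* For $j\ge1$, choose a smooth, positive, nondecreasing function $\chi_j$ with $\chi_j(y)=y$ for $y\ge1/j$. The data

$$
f=-ay-(u-a)\chi_j(y),\qquad U=[a,b],\qquad g=0,\qquad L=0
$$

satisfy (S). Let $\mathcal M_j$ be the corresponding set of fluxes, and let $\mu\in\bigcap_j\mathcal M_j$ be positive.

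By the maximum principle, there is $j$ such that $y_q\ge y_b\ge1/j$ for all $q$. Hence $y_q$ is the state of (2) for $\theta=(a+b-2q)/(b-a)$. Now apply Theorem 2.1(ii). $\square$

## Appendix

Here we prove Propositions 1 and 2.

*Proof of Proposition 1.* Let $\bar f(x,y)$ be the right-hand side of the relaxed equation or of (2). It is a Carathéodory function, $\bar f+r_1y$ is nonincreasing in $y$, and $f^-\le\bar f\le f^+$. Testing with the positive part of a difference gives the comparison principle. This yields uniqueness and the bounds by $\xi$ and $\eta$.

Let $\varphi>0$ solve $-\Delta\varphi+r_1\varphi=1$ with $\partial_\nu\varphi=1$. If

$$
M\ge\max|f(x,0,u)|+\max|g(x,0)+\mu|,
$$

then $M\varphi$ is a supersolution and $-M\varphi$ is a subsolution. So there is a solution between them. Its Laplacian and its Neumann data are bounded, and linear theory bounds it in $W^{1,p}(\Omega)$ for every $p<\infty$. The states are therefore relatively compact in $C(\bar\Omega)$. Passing to the limit in the weak formulation and using uniqueness, we obtain the continuity statements.

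A relaxed state solves (2) with $\theta=(\bar f-f_0)/f_1$, evaluated along that state. Conversely, given $\theta$, choose measurable $u^\pm$ with $f(x,y_\theta,u^\pm)=f^\pm(x,y_\theta)$. Then $y_\theta$ is the state of

$$
\sigma=\tfrac{1+\theta}2\,\delta_{u^+}+\tfrac{1-\theta}2\,\delta_{u^-}.\qquad\square
$$

*Proof of Proposition 2.* **Step 1. The two-scale problem.** Put $\varepsilon=1/\tau$ and $F^\pm=F_0\pm F_1$. We introduce a fast variable $\phi$, which will be set equal to $t/\varepsilon$. A prime denotes $\partial_\phi$.

We look for formal power series in $\varepsilon$,

$$
H^\pm(X,\phi),\qquad V^\pm(X,\phi),\qquad m(X),\qquad\phi_0(X),\qquad\phi_1(X),
$$

whose coefficients are smooth for $X\in\bar Q'$ and $\phi\in\mathbb R$. The coefficients of $\varepsilon^j$ are denoted by $H_j^\pm$, $V_j^\pm$, $m_j$, $\phi_{0,j}$ and $\phi_{1,j}$. The leading coefficient $m_0$ is the given function, and $\phi_{0,0}=0$, $\phi_{1,0}=\pi$.

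The functions with sign $+$ will be used for $\phi_0\le\phi\le\phi_1$, and those with sign $-$ for $\phi_1\le\phi\le\phi_0+2\pi$. With $w^\pm=m+\varepsilon^2V^\pm$, the two equations in (11) become

$$
(H^\pm)''+H^\pm+2\varepsilon\big(\partial_sH^\pm+\partial_t(H^\pm)'\big)+\varepsilon^2\big(\Lambda H^\pm+\partial_wF^\pm(X,w^\pm)H^\pm\big)=0,\tag{24}
$$

$$
(V^\pm)''+2\varepsilon\,\partial_t(V^\pm)'+\varepsilon^2\Lambda V^\pm+\Lambda m+F^\pm(X,w^\pm)=0.\tag{25}
$$

Here $\Lambda$ acts on $X$ only, and the adjoint equation has been multiplied by $\varepsilon^2$.

For each of $Y=H,H',V,V'$ we impose the matching conditions

$$
Y^+(X,\phi_1)=Y^-(X,\phi_1),\qquad Y^+(X,\phi_0)=Y^-(X,\phi_0+2\pi).\tag{26}
$$

We also impose the switching conditions

$$
H^+(X,\phi_0)=H^+(X,\phi_1)=0.\tag{27}
$$

We shall use the Fredholm alternative on the circle. Let $E^\pm(X,\phi)$ be smooth, and let $E$ equal $E^+$ on $(0,\pi)$ and $E^-$ on $(\pi,2\pi)$. Prescribe the jumps of $Y$ and $Y'$ at $0$ and $\pi$ as smooth functions of $X$.

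- The equation $Y''+Y=E$ is solvable with these jumps exactly when $\int_0^{2\pi}Ee^{-i\phi}d\phi$ equals a fixed linear combination of the jumps.
- The equation $Y''=E$ is solvable with these jumps exactly when $\int_0^{2\pi}E\,d\phi$ equals a fixed linear combination of the jumps.

In each case the four constants of integration solve a linear system with a constant matrix. So the solution can be chosen smooth in $X$. Each of its two pieces extends to all $\phi\in\mathbb R$ as a solution of its own equation.

**Step 2. Construction of the coefficients.** Set

$$
H_0^\pm=\sin\phi,\qquad H_1^\pm=\operatorname{Im}(\alpha_1(X)e^{i\phi}),
$$

where the complex function $\alpha_1$ is still free. Then (24) and the matching conditions for $H,H'$ hold at orders $0$ and $1$, and (27) holds at order $0$.

At order $0$, equation (25) reads $(V_0^\pm)''=\mp F_1(X,m_0)$. The right-hand side has mean zero, so there is a solution with no jumps.

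Let $j\ge1$. Suppose that all coefficients of order less than $j$ have been chosen. Suppose also that $H_j^\pm$ satisfy (24) and their matching conditions at order $j$. We remain free to add the same term $\operatorname{Im}(\alpha_je^{i\phi})$ to both $H_j^+$ and $H_j^-$. We proceed in three stages.

(a) At order $j+1$, equation (24) reads

$$
(H_{j+1}^\pm)''+H_{j+1}^\pm=-2\operatorname{Im}\big((\partial_s+i\partial_t)\alpha_j\,e^{i\phi}\big)+\text{known terms}.
$$

The jumps of $H_{j+1}$ and $H'_{j+1}$ required by (26) are also known. Indeed, $H_0$, $H_1$ and the term with $\alpha_j$ are periodic and are the same for both signs, so they cancel in (26). The remaining terms involve $\phi_0$ and $\phi_1$ only up to order $j-1$.

The solvability condition therefore prescribes $(\partial_s+i\partial_t)\alpha_j$ as a known smooth function on $\bar Q'$. Extend this function smoothly with compact support, and apply the Cauchy transform in $(s,t)$. This gives a smooth $\alpha_j$. We then solve for $H_{j+1}^\pm$, leaving $\alpha_{j+1}$ free.

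(b) At order $j$, condition (27) reads

$$
(-1)^l\phi_{l,j}+H_j^+(X,l\pi)=\text{known terms},\qquad l=0,1.
$$

This determines $\phi_{0,j}$ and $\phi_{1,j}$.

(c) At order $j$, equation (25) reads

$$
(V_j^\pm)''=-\Lambda m_j-\partial_wF^\pm(X,m_0)m_j+\text{known terms}.
$$

By (b), the jumps of $V_j$ and $V_j'$ are now known. The solvability condition prescribes

$$
\Lambda m_j+\partial_wF_0(X,m_0)m_j
$$

as a known smooth function on $\bar Q'$. Extend this function smoothly, and solve the Dirichlet problem in a larger smooth domain compactly contained in $\mathbb H$. Dirichlet eigenvalues are strictly monotone with respect to the domain, so the domain can be chosen with $0$ not an eigenvalue. This gives a smooth $m_j$, and then $V_j^\pm$. The induction is complete.

**Step 3. Truncation.** Truncate all the series after order $N+1$. For bounded $\phi$, the errors in (24)–(27) are $O(\varepsilon^{N+2})$, together with all their derivatives.

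Add to $H^+$ a polynomial of degree one in $\phi$ so that (27) holds exactly. Then add cubic Hermite polynomials in $\phi$ to $H^-$ and $V^-$ so that (26) holds exactly. The coefficients of these polynomials, and their derivatives in $X$, are $O(\varepsilon^{N+2})$. Thus (24) and (25) still hold up to $O(\varepsilon^{N+2})$.

Join the two pieces at $\phi_1$, and extend the result $2\pi$-periodically in $\phi$. The functions $H$ and $V$ so obtained are piecewise smooth. Their values and their $\phi$-derivatives match across the interfaces. Differentiating (26) shows that their $X$-derivatives match as well. Hence they are of class $C^{1,1}$.

We have $H^\pm=\sin\phi+O(\varepsilon)$ in $C^1$, and $H$ vanishes at both interfaces. So, for small $\varepsilon$, $H$ is positive on $(\phi_0,\phi_1)$ and negative on $(\phi_1,\phi_0+2\pi)$. Finally, put

$$
\tilde H(X)=H(X,t/\varepsilon),\qquad\tilde w(X)=m(X)+\varepsilon^2V(X,t/\varepsilon).
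$$

The leading terms give (10). The chain rule, (24) divided by $\varepsilon^2$, and (25) give (11). $\square$
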